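# Tight Average-Case Bounds for Logistic Regression with Large Stepsize Gradient Descent in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, gradient descent (GD) with a large stepsize minimizes the logistic loss in two phases, and its cost is governed by the time $\tau$ at which the second, stable phase begins. Existing tight bounds on $\tau$ concern worst-case datasets. We determine $\tau$ up to logarithmic factors for $n$ Gaussian examples in dimension $d$, for all sufficiently large stepsizes. From a random initialization with large logits, $\tau=\widetilde\Theta(\sqrt n)$ whenever $d\ge n\,\mathrm{polylog}\,n$, and the training error follows an inverse-square law in time. From the zero initialization, $\tau=\widetilde\Theta(n^{(1-\beta)/2})$ when $d=\beta n\log n$ with $1/4\le\beta<1$. The first phase is therefore polynomially long on typical data, even though the Gram matrix tends to the identity. The cause is a cascade in which repairing mistakes creates new ones, at a rate that drives itself toward the critical value.

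## 1 Introduction

Practical training often uses stepsizes far beyond those covered by the descent lemma (Cohen et al., 2021). Separable logistic regression is a standard model of this regime. After absorbing the labels into the inputs, the objective and the algorithm are
$$F(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\langle w,x_i\rangle}\big),\qquad w_{t+1}=w_t-\eta\nabla F(w_t).$$
Following Crawshaw and Liu (2026), we study the transition time
$$\tau=\min\{t\ge0:F(w_t)\le 1/(8\eta)\},$$
after which the loss decreases monotonically.

Crawshaw and Liu determined the worst-case $\tau$ in two dimensions. They also observed short transitions on random datasets, and conjectured that their bound holds in every dimension. Wen et al. (2026) refuted the conjecture with datasets tuned to the stepsize. This leaves the question raised by the experiments themselves: how long is the transition on typical high-dimensional data?

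**Assumption 1.1.** The examples are $x_i=(\xi_i,z_i)\in\mathbb R\times\mathbb R^d$, where:

(a) the $z_i$ are independent with law $\mathcal N(0,I_d/d)$;

(b) the $\xi_i$ are fixed, with $0\le\xi_i\le\sqrt{3\log(n)/d}$ and $\frac1n\sum_i\xi_i\le d^{-1/2}$.

This covers random labels ($\xi_i=0$) and a planted margin of at most $d^{-1/2}$ (constant $\xi_i$). With probability tending to one, it also covers Gaussian inputs labeled by a linear teacher (half-normal $\xi_i$).

In our regimes the Gram matrix is $I+o(1)$ in operator norm, so the margin is $\gamma\sim n^{-1/2}$. One might expect a logarithmic transition time on such well-conditioned data. We show that it is polynomial and find the exponent.

| Source | Setting | Time |
|---|---|---|
| Wu et al. (2024) | worst case, $\eta\ge n$ | $\widetilde O(\eta/\gamma^2)$ |
| Tyurin (2025) | nondegenerate data, $\eta\to\infty$ | $O(n/\gamma^2)$ to separate |
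| Crawshaw and Liu (2026) | worst case, two dimensions | $\widetilde\Theta(n/\gamma+1/\gamma^2)$ |
| Wen et al. (2026) | worst case, fixed $n$ and small fixed $\gamma$ | $\Theta((\log\eta)^{\min(n,d)-2})$ |
| **Theorem 2.1** | Gaussian data, random start | $\widetilde\Theta(\sqrt n)=\widetilde\Theta(1/\gamma)$ |
| **Theorem 2.2** | Gaussian data, zero start | $\widetilde\Theta(n^{(1-\beta)/2})$ |

**Notation.** We write $L=\log n$ and take $n$ sufficiently large. The constants $c,C>0$ may change between occurrences, and $\asymp$ means equality up to such constants. In our results, a tilde hides an absolute power of $L$. "With high probability" means with probability tending to one. We write $\phi_V$ for the $\mathcal N(0,V)$ density and $\Phi$ for the standard normal distribution function.

### 1.1 Technical Overview

This subsection is informal. With a large stepsize, an update adds the misclassified examples to $w$. Measure margins in units of $\eta/\sqrt{nd}$. An added example raises its own margin by about $\sqrt{d/n}$ and perturbs each other margin by about $\mathcal N(0,1/n)$. If a fraction $\sigma_t^2$ of the data is misclassified, these examples are repaired for good, and the others receive kicks of variance $\sigma_t^2$. The kicks create the next mistakes.

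We use the accumulated variance $u_t=\sum_{s<t}\sigma_s^2$ as a clock. The margins then resemble Brownian motions that are inspected at the times $u_t$ and removed if negative. The removed mass equals the elapsed time. Let $v_t$ be the clock time remaining at step $t$. We show that $\sigma_t$ is of order $v_t$, at least on average. This gives $v_t\asymp1/t$ and a training error of order $1/t^2$, which reaches $1/n$ at $t\approx\sqrt n$.

**Our Upper Bound.** We forecast the density of margins at zero, pretending that future removals occur exactly at zero and continuously in time. The real process departs from this in two ways: removals come in batches, and removed points overshoot zero. Both departures have a definite sign, as do their derivatives with respect to the forecast horizon. The forecast therefore decreases at least linearly with the horizon, so a quiet step can occur only near the end.

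**Our Lower Bound.** We must show that the slope of the forecast stays bounded, which rules out geometric decay. An antisymmetric heat kernel gives $\sum_t(\sigma_t^2/v_t)^{3/2}\le C$. Thus only boundedly many steps can use a fixed fraction of the remaining time. A recursion over dyadic scales turns this into the required slope bound.

### 1.2 Related Work

**Large stepsizes for logistic regression.** Wu et al. (2024) proved that large stepsizes accelerate GD. Wen et al. (2026) and Gong and Li (2026) reduced the dependence of $\tau$ on $\eta$ to polylogarithmic in any dimension. Step counts independent of the target accuracy were obtained by Zhang et al. (2025) for adaptive stepsizes and by Musat and Boumal (2026) for multiclass problems. Chen and Mazumdar (2026) study the finite-sample performance of GD under Gaussian design. The reduction of GD to the batch perceptron is due to Tyurin (2025). Our theorems also give that algorithm's average-case running time on our data.

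**Dynamics on random data.** Mean-field theory describes first-order methods over bounded horizons (Celentano et al., 2021), whereas we follow a discontinuous update until its last mistake. We use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), together with the standard leave-one-out idea.

**First passage.** Our cascade resembles a discrete-time version of the model of Hébraud and Lequeux (1998), where absorbed particles set the diffusion rate. Lemma 2.7 adapts the first-passage equation of Fortet (1943). The role of overshoots is familiar from corrected diffusion approximations (Siegmund, 1979).

## 2 Upper Bounding the Average-Case Transition Time

### 2.1 Statement of Results

Both theorems are under Assumption 1.1. Let $\mathrm{err}_t$ be the fraction of examples with $\langle w_t,x_i\rangle\le0$.

**Theorem 2.1 (Random start).** There is an absolute constant $C_0$ for which the following holds. Let $d\ge nL^{C_0}$ and $\eta\ge d^6$. Let $w_0$ have a uniformly random direction and a fixed norm with
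$$n\sqrt d\log^2d\le\|w_0\|\le\eta/(L\sqrt n).$$
Then with high probability $\tau=\widetilde\Theta(\sqrt n)$, and for all $1\le t\le\sqrt n/L^{10}$,
$$\mathrm{err}_t\ge\frac c{t^2},\qquad \frac ct\le\sum_{s=t}^{\tau}\mathrm{err}_s\le\frac Ct.$$

**Theorem 2.2 (Zero start).** Fix $\beta\in[1/4,1)$. Let $d=\lceil\beta n\log n\rceil$, $\eta\ge d^6$ and $w_0=0$. Then with high probability $\tau=\widetilde\Theta(n^{(1-\beta)/2})$.

In both theorems, $\tau$ is also the first time at which GD separates the data.

### 2.2 The Cascade of Mistakes

Appendix B reduces both theorems to the following process.

There are at most $n$ particles. Their positions $a_t^i$ are adapted to a filtration $(\mathcal F_t)$, and $a_0$ is fixed. The vector $g_t\sim\mathcal N(0,I)$ is independent of $\mathcal F_t$ and measurable with respect to $\mathcal F_{t+1}$. Let $A_{-1}$ contain all particles, and define the removed and surviving sets
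$$S_t=\{i\in A_{t-1}:a_t^i\le0\},\qquad A_t=A_{t-1}\setminus S_t.$$
Put $N=|S_0|$ and assume $N\ge L^{20}$. Let $T$ be the first $t$ with $S_t=\emptyset$, or $\lceil L^9\sqrt N\rceil$ if that is earlier. Define
$$\sigma_t^2=\frac{\max(|S_t|,1)}N,\qquad u_t=\sum_{s<t}\sigma_s^2,\qquad U_*=u_{T+1},\qquad v_t=U_*-u_t,$$
$$\nu_t(x)=\frac{|\{i\in A_t:a_t^i\le x\}|}N,\qquad \delta=\frac{L^6}{\sqrt N},\qquad\delta_1=L^2\delta,\qquad \kappa=L^{-23}.$$

We use two hypotheses.

**(H1)** If $r<t\le T$, $u_t\le4$ and $i\in A_{t-1}$, then
$$\Big|a_t^i-a_r^i-\sum_{s=r}^{t-1}\sigma_sg_s^i\Big|\le\kappa\,(u_t-u_r+N^{-1/2}).$$

**(H2)** We have $\nu_0(1)\ge c_1$, and one of the following holds:

- (i) $|A_0|\le2N$, and $a_0^i\le1$ for all $i\in A_0$;
- (ii) $\nu_0(x)\le c_0x^2$ for $1\le x\le L^2$.

Here $c_0$ is a sufficiently small absolute constant, and $c_1>0$ is any fixed constant. Other constants in the analysis of the cascade may depend on $c_1$.

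**Proposition 2.3.** Outside an event of probability $o(1)$, (H1) and (H2) imply:

(a) $S_T=\emptyset$, $U_*\le4$ and $T\le2L^8\sqrt N$. Moreover, $v_t\le C/t+\delta_1$ for $1\le t\le T$, and $\sigma_t\ge cv_t$ whenever $v_t\ge\delta_1$.

(b) $T\ge c\sqrt N/L^8$, and $v_t\ge c/t$ for $1\le t\le\sqrt N/L^9$.

### 2.3 Proof of Proposition 2.3(a)

We use four kernels, whose *orders* are $k=-1,0,1,2$ respectively:
$$\bar\Phi_V(a)=\Phi(-a/\sqrt V),\qquad\phi_V(a),\qquad\psi_V(a)=\frac aV\phi_V(a),\qquad\partial_V\phi_V(a).$$
Each satisfies $\mathbb E\,h_V(a+\sigma g)=h_{V+\sigma^2}(a)$ for standard normal $g$. For $U>u_t$, put
$$\langle h\rangle_t(U)=\frac1N\sum_{i\in A_t}h_{U-u_t}(a_t^i),\qquad[h]_t(U)=\frac1N\sum_{i\in S_t}h_{U-u_t}(a_t^i).$$
By (H2), $|\langle h\rangle_0(U)|\le C$ for $U\in[1/4,20]$. Under alternative (ii), it is at most an absolute multiple of $c_0$.

Let $B_t=\{i\in S_t:\sigma_{t-1}\le|a_t^i|\le4\sigma_{t-1}\}$ and $b_t=|B_t|/N$.

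The next two lemmas are proved in Appendix A, under the hypotheses of the proposition and outside its exceptional event. The rest of Sections 2 and 3 is deterministic.

**Lemma 2.4 (Conservation).** We have $U_*\le4$, and $\nu_t(x)\le CL^4x^2$ for $t\le T$ and $\sigma_t\le x\le5L$. If $h$ has order $k$, $r\le t\le T$ and $u_t+\sigma_t^2/4\le U\le20$, then
$$\Big|\langle h\rangle_t(U)+\sum_{s=r+1}^t[h]_s(U)-\langle h\rangle_r(U)\Big|\le\max_{U-u_t\le V\le U-u_r}V^{-k/2}\Big(\delta+\frac VL\Big).\tag{1}$$

**Lemma 2.5 (One step).** For $t<T$:

(a) $b_{t+1}\ge c\sigma_t\langle\phi\rangle_t(u_t+\sigma_t^2/2)-CL/N$.

(b) $\sum_{i\in S_{t+1}}(a_{t+1}^i)^2\le C\sigma_t^2(|S_{t+1}|+L)$.

(c) If $\sigma_t\ge L\delta$, then $\sigma_{t+1}^2\ge b_{t+1}\ge c\sigma_t^2$.

In particular, $\sigma_1\ge c$ because $\sigma_0=1$.

For $U\ge u_{t+1}$, define the *forecast* and the *excess* by
$$f_t(U)=\langle\phi\rangle_t(U)-\sqrt{\tfrac2\pi(U-u_{t+1})},\qquad E_t(U)=\int_{u_t}^{u_{t+1}}\phi_{U-u}(0)\,du-[\phi]_t(U).$$
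The square root equals $\int_{u_{t+1}}^U\phi_{U-u}(0)\,du$. Write $p_t=f_t(u_{t+1})\ge0$.

**Lemma 2.6 (Forecast).** Let $r\le t\le T$ and $u_{t+1}\le U\le U'\le20$. Then $E_t\ge0$, $E_t'\le0$, and:

(a) $f_r(U)\le f_t(U)+\delta+(U-u_r)/L$.

(b) $|f_t'(U)-f_0'(U)-\sum_{s=1}^tE_s'(U)|\le\delta/(U-u_t)+1/L$ if $U>u_{t+1}$.

(c) $f_t(U')\le f_t(U)-(U'-U)/25+CL\delta$.

(d) $p_t\le C(\sigma_t+\sigma_{t+1}^2/\sigma_t+\delta)$ if $t<T$.

*Proof.* We have $\phi_V(a)\le\phi_V(0)$ and $\partial_V\phi_V(a)\ge\partial_V\phi_V(0)$. The function $V\mapsto\phi_V(0)$ is positive, decreasing and convex. Since $|S_t|/N\le u_{t+1}-u_t$, the signs of $E_t$ and $E_t'$ follow.

The expression inside (1) for $h=\phi$ is $f_t-f_r-\sum_{s=r+1}^tE_s$. This gives (a). Taking $h=\partial_V\phi$ and $r=0$ gives (b).

For $U\ge1$, the derivative of $\langle\phi\rangle_0$ is nonpositive under (H2)(i), and at most an absolute multiple of $c_0$ under (H2)(ii). Hence $f_0'\le-1/20$ on $(1,20]$. Integrating (b) gives (c).

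For (d), Lemma 2.5(a) gives
$$\langle\phi\rangle_t(u_t+\sigma_t^2/2)\le C\sigma_{t+1}^2/\sigma_t+\delta.$$
On $[u_t+\sigma_t^2/2,u_{t+1}]$, (1) bounds the derivative of $\langle\phi\rangle_t$ above by
$$C+C\sum_{s=1}^t\frac{\sigma_s^2}{(U-u_s)^{3/2}}+\frac{2\delta}{\sigma_t^2}\le\frac C{\sigma_t}+\frac{2\delta}{\sigma_t^2}.$$
Integrating over this interval proves (d). ∎

The next lemma bounds $M_r=\sum_{s=r}^{T-1}\sigma_s^3$, which measures the future overshoot, in terms of the forecast.

**Lemma 2.7 (Balance).** For $r<T$,
$$cM_r\le C\sigma_r^2p_r+\sqrt{\frac{2v_r}\pi}\int_{u_{r+1}}^{U_*}\frac{f_r(U)}{\sqrt{U_*-U}}\,dU+Cv_r\Big(L\delta+\frac{v_r}L\Big).$$

*Proof.* Apply (1) with $h=\bar\Phi$, $t=T$ and $U=U_*$:
$$2\sum_{s=r+1}^T[\bar\Phi]_s(U_*)\le2\langle\bar\Phi\rangle_r(U_*)+2\sqrt{v_r}(\delta+v_r/L).\tag{2}$$
Every removed particle has $2\bar\Phi\ge1$. A particle of $B_{s+1}$ with $s\ge r$ has $2\bar\Phi\ge1+c\sigma_s/\sqrt{v_r}$. Steps with $\sigma_s<L\delta$ contribute at most $L\delta v_r$ to $M_r$. By Lemma 2.5(c), the left side of (2) is therefore at least
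$$v_{r+1}-1/N+c(M_r-L\delta v_r)/\sqrt{v_r}.$$

For the right side, we use the identity
$$2\bar\Phi_v(a)=\int_0^v\phi_V(a)\sqrt{\frac2{\pi(v-V)}}\,dV\qquad(a\ge0).$$
It holds because both sides have Laplace transform $e^{-a\sqrt{2\lambda}}/\lambda$ in $v$.

Take $v=v_r$, sum over $A_r$ and divide by $N$. For $V\le\sigma_r^2$ we have $(\sigma_r^2-V)/(v_r-V)\le\sigma_r^2/v_r$. So this range contributes at most
$$\frac{\sigma_r}{\sqrt{v_r}}\,2\langle\bar\Phi\rangle_r(u_{r+1})\le\frac{\sqrt{2\pi}\,\sigma_r^2p_r}{\sqrt{v_r}},$$
where we used $2\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$.

On the remaining range, substitute $\langle\phi\rangle_r(U)=f_r(U)+\sqrt{2(U-u_{r+1})/\pi}$. The square root contributes exactly $v_{r+1}$, which cancels the same term on the left. Multiplying by $\sqrt{v_r}$ finishes the proof. ∎

*Proof of Proposition 2.3(a).* Fix $r<T$. If $\sigma_r^2>v_r/2$, then $v_r\le4\sigma_r$, since $\sigma_r\le2$. Otherwise $v_{r+1}\ge v_r/2$. Inserting Lemma 2.6(c) into Lemma 2.7 then gives
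$$0\le Cv_r(p_r+L\delta+v_r/L)-cv_r^2.$$
In either case, Lemma 2.6(d) yields a constant $C_1$ with
$$v_r\le C_1(\sigma_r+\sigma_{r+1}^2/\sigma_r)\qquad\text{whenever }v_r\ge\delta_1.$$

For such $r$, if $\sigma_r\le v_r/(2C_1)$, this forces $\sigma_{r+1}\ge\sigma_r$. If not, Lemma 2.5(c) gives $\sigma_{r+1}\ge cv_r$. Since $\sigma_0\ge v_0/4$ and $v_r$ decreases, induction shows that $\sigma_r\ge cv_r$ whenever $v_r\ge\delta_1$.

Thus $v_{r+1}\le v_r-cv_r^2$ in this range, and so $v_t\le C/t+\delta_1$. We reach $v_t<\delta_1$ within $C/\delta_1$ steps, and each later step uses at least $1/N$ of the clock. Hence
$$T\le C/\delta_1+N\delta_1\le2L^8\sqrt N.$$
This is below the cap in the definition of $T$, so $S_T=\emptyset$. ∎

## 3 Lower Bounding the Average-Case Transition Time

We now prove Proposition 2.3(b). Let $R$ be the last index with $v_R\ge\delta_1$, so $1\le R<T$. For $r\le R$, part (a) gives $\sigma_r\ge L\delta$. Lemma 2.5(c) then gives
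$$b_{r+1}\ge c\sigma_r^2,\qquad\sigma_{r+1}\ge c\sigma_r,\qquad v_{r+1}\ge cv_r.\tag{3}$$
Since $\sigma_T^2=1/N$, the bound on $\nu_T$ in Lemma 2.4 gives $f_T(U_*)\le CL^4\sigma_T\le\delta$. By Lemma 2.6(a),
$$f_r(U_*)\le2\delta+v_r/L\le v_r\qquad(r\le R).\tag{4}$$

Put $\rho_s=\sigma_s/\sqrt{v_s}\le1$. Step $s$ uses a fraction $\rho_s^2$ of the remaining time.

**Lemma 3.1 (Few long steps).** $\sum_{s\le R}\rho_s^3\le C$.

*Proof.* The kernel $\psi$ is positive on survivors and nonpositive on removed particles. So (1) gives
$$\sum_{s=1}^R|[\psi]_s(U_*)|\le\langle\psi\rangle_R(U_*)+C.$$
By (3), for $s<R$ the particles of $B_{s+1}$ contribute at least $cb_{s+1}\sigma_s/v_{s+1}^{3/2}\ge c\rho_s^3$ to the left side.

For the right side, use $\psi_V\le CV^{-1/2}\phi_{2V}$, Lemma 2.6(c) and (4):
$$\langle\psi\rangle_R(U_*)\le\frac{C\langle\phi\rangle_R(U_*+v_R)}{\sqrt{v_R}}\le\frac{C(v_R+L\delta+\sqrt{v_R})}{\sqrt{v_R}}\le C.\qquad∎$$

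**Lemma 3.2 (The past bounds the future).** For $1\le r\le R$,
$$\frac{M_r}{v_r^2}\le C+C\sum_{s=1}^r\frac{\sigma_s^4}{v_s^2\sqrt{u_{r+1}-u_s}}.$$

*Proof.* Let $G(U)=\sum_{s=1}^r(E_s(U)-E_s(U_*))$. We have $|f_0'|\le C$ on $[u_2,20]$, because $\sigma_1\ge c$. Integrating Lemma 2.6(b) and using (4) gives $f_r(U)\le Cv_r+G(U)$ on $[u_{r+1},U_*]$.

Insert this into Lemma 2.7 and integrate by parts. Write $v=v_{r+1}\asymp v_r$. Since $G$ decreases to $G(U_*)=0$ and $\sqrt v-\sqrt{v-x}\le x/\sqrt v$, we obtain
$$M_r\le Cv_r^2+C\sum_{s=1}^r\int_0^v(\sigma_r^2+x)\,|E_s'(u_{r+1}+x)|\,dx.\tag{5}$$

With $V=U-u_s$ and $\zeta_i=a_s^i/\sqrt V$, direct differentiation gives
$$\sqrt{2\pi}\,|E_s'(U)|=\Big(\frac1{\sqrt{V-\sigma_s^2}}-\frac1{\sqrt V}-\frac{\sigma_s^2}{2V^{3/2}}\Big)+\sum_{i\in S_s}\frac{1-(1-\zeta_i^2)e^{-\zeta_i^2/2}}{2NV^{3/2}}.$$
The first term is at most $\sigma_s^4V^{-2}(V-\sigma_s^2)^{-1/2}$. Each numerator in the sum is at most $C\zeta_i^2$. By Lemma 2.5(b) and (3), the sum is at most $C\sigma_s^4V^{-5/2}$.

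Put $D=u_{r+1}-u_s$, so that $D+v=v_s$. The $s$-th integral in (5) is at most $C\sigma_s^4I$, where
$$I=\int_0^v\frac{(\sigma_r^2+x)\,dx}{(D+x)^2\sqrt{D-\sigma_s^2+x}}\le\int_0^\infty\frac{dx}{(D+x)\sqrt x}=\frac\pi{\sqrt D}.$$
If $s<r$, then (3) gives $D-\sigma_s^2\ge cD$, so we also have $I\le Cv^2D^{-5/2}$. If $s=r$, then $v\ge cv_s$. In both cases $I\le Cv^2/(v_s^2\sqrt D)$. ∎

*Proof of Proposition 2.3(b).* Set $r_0=1$, and let $r_{j+1}$ be the first $r$ with $v_r\le v_{r_j}/2$. Write $H_j=v_{r_j}$. Block $j$ consists of the steps $r_j\le r<r_{j+1}$. We consider only blocks with $H_j\ge2\delta_1$, so that all their steps satisfy $r\le R$.

In block $j$ we have $v_r\asymp H_j$ and $\sum_r\sigma_r^2\asymp H_j$. By (3), also $H_{j+1}\asymp H_j$. Define
$$W_j=1+\sum_{1\le s<r_j}\frac{\sigma_s^4}{v_s^{5/2}},\qquad\bar\rho_j=\max_{r_j\le r<r_{j+1}}\rho_r.$$

Average Lemma 3.2 over block $j$ with weights $\sigma_r^2$. For each $s$,
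$$\sum_{r=\max(s,r_j)}^{r_{j+1}-1}\frac{\sigma_r^2}{\sqrt{u_{r+1}-u_s}}\le\int_{\max(u_s,u_{r_j})}^{U_*}\frac{du}{\sqrt{u-u_s}}\le\frac{2H_j}{\sqrt{v_s}}.$$
Since $M_r$ decreases, this gives $M_{r_{j+1}}\le CH_{j+1}^2W_{j+1}$. The corresponding bound at $r_0$ holds because $H_0\asymp1$. So $M_{r_j}\le CH_j^2W_j$ for every block. It follows that
$$W_{j+1}\le W_j+\frac{C\bar\rho_jM_{r_j}}{H_j^2}\le(1+C\bar\rho_j)W_j,\qquad\bar\rho_j^3\le\frac{CM_{r_j}}{H_j^{3/2}}\le C2^{-j/2}W_j.\tag{6}$$

Lemma 3.1 and Hölder's inequality give $\sum_{i<j}\bar\rho_i\le Cj^{2/3}$. The first part of (6) then gives $W_j\le\exp(Cj^{2/3})$. The second part now shows that $\sum_j\bar\rho_j\le C$. Using the first part again, we get $W_j\le C$.

Therefore $M_{r_j}\le CH_j^2$. By Hölder's inequality, with sums over block $j$,
$$r_{j+1}-r_j\ge\frac{(\sum_r\sigma_r^2)^3}{(\sum_r\sigma_r^3)^2}\ge\frac c{H_j}.$$
The last block considered has $H_j\le C\delta_1$. So the blocks cover all steps up to $c/\delta_1=c\sqrt N/L^8$, which proves the bound on $T$.

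If $t$ lies in block $j+1$, then $t\ge c/H_j\ge c/v_t$. In block $0$ we have $v_t\ge c$. ∎

## 4 Possible Extension to the Proportional Regime

Our theorems do not cover $d\asymp n$, where Crawshaw and Liu ran their random search. There are two obstacles. A repaired example can be misclassified again, and the drift in (H1) is no longer small compared with the slope of the forecast. We conjecture that $\tau=\widetilde\Theta(\sqrt n)$ from the zero initialization when $d/n$ is a sufficiently large constant. This agrees with formally letting $\beta\to0$ in Theorem 2.2.

Our results are asymptotic, and we have not optimized the powers of $L$ or the threshold $\eta\ge d^6$. For smaller stepsizes, examples near the boundary receive fractional gradient weights. Their effect on the cascade remains open.

## References

- M. Bayati and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
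- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- M. Celentano, C. Cheng and A. Montanari (2021). The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.
- J. Chen and A. Mazumdar (2026). Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- M. Crawshaw and M. Liu (2026). Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471.
- R. Fortet (1943). Les fonctions aléatoires du type de Markoff associées à certaines équations linéaires aux dérivées partielles du type parabolique. *J. Math. Pures Appl.*
- X. Gong and A. Li (2026). Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675.
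- P. Hébraud and F. Lequeux (1998). Mode-coupling theory for the pasty rheology of soft glassy materials. *Phys. Rev. Lett.*
- A.-A. Musat and N. Boumal (2026). Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748.
- D. Siegmund (1979). Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.*
- A. Tyurin (2025). From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. arXiv:2412.08424.
- H. Wen, K. Wen and J. Teng (2026). Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459.
- J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu (2024). Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. arXiv:2402.15926.
- R. Zhang, J. Wu, L. Lin and P. L. Bartlett (2025). Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105.

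## Appendix A Deferred Proofs from Section 2

### A.1 Concentration

Let $h$ be a kernel of order $k$, possibly translated to $h_V(\cdot+x)$ with $0\le x\le4$. It satisfies
$$|h_V(a)|+\sqrt V\,|\partial_ah_V(a)|\le CV^{-(k+1)/2}e^{-\max(a,0)^2/(4V)}.\tag{7}$$

Fix $r$, $U\le20$ and a power of two $V\ge1/(8N)$. For $i\in A_r$, put
$$y_t^i=a_r^i+\sum_{s=r}^{t-1}\sigma_sg_s^i,\qquad X_t^i=\frac{h_{U-u_t}(y_t^i)}{CV^{-(k+1)/2}}.$$
Freeze $X^i$ once $i$ is removed, and stop before $U-u_t$ falls below $V$. This stopping rule is allowed because $u_{t+1}$ is $\mathcal F_t$-measurable.

The $X^i$ are martingales in $[-1,1]$ with conditionally independent increments. Hence $\prod_i(1+\theta X_t^i)/(1+\theta X_r^i)$ is a positive martingale for $|\theta|\le1/2$. Apply Ville's inequality together with $z-z^2\le\log(1+z)\le z$, and optimize over $\theta=\pm2^{-j}$. With probability at least $1-n^{-50}$, for all $t$,
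$$\Big|\sum_i(X_t^i-X_r^i)\Big|\le C\Big(L\sum_i(X_t^i)^2\Big)^{1/2}+CL.\tag{8}$$
A union bound, with $U$ and $x$ on grids of mesh $n^{-10}$, makes (8) hold for all parameters at once. The rounding error is absorbed in $CL$.

The Gaussian martingale inequality also gives $|\sum_{s<t}\sigma_sg_s^i|\le L/2$ whenever $u_t\le4$, with high probability.

### A.2 The Bound $U_*\le4$

Under (H2)(i), at most $3N$ particles are removed, so the bound holds.

Under (H2)(ii), let $t\le T$ be the last index with $u_t\le4$. Use (8) with $h=\bar\Phi$, $r=0$, $U=5$ and $V=1$. Since $0\le X^i\le1$,
$$\sum_iX_t^i\le2\sum_iX_0^i+CL\le Cc_0N+CL,$$
with absolute constants. By (H1), each particle removed in steps $1,\dots,t$ has $y^i\le1$ at removal, and hence $X_t^i\ge c$. For small $c_0$ there are at most $N$ such particles. So $u_{t+1}\le3$, which forces $t=T$.

### A.3 Proof of Lemma 2.5(a) and (b)

For $i\in A_t$, let $y^i=a_t^i+\sigma_tg_t^i$. By (H1), $|a_{t+1}^i-y^i|\le\sigma_t$. Thus $y^i\in[-3\sigma_t,-2\sigma_t]$ implies $i\in B_{t+1}$. Given $\mathcal F_t$, these events are independent, with probabilities at least $c\exp(-(a_t^i/\sigma_t)^2)$. Chernoff's bound gives (a).

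Let $Y=\{i:y^i\le-\sigma_t\}\subseteq S_{t+1}$. Given $\mathcal F_t$ and $Y$, the variables $-y^i/\sigma_t-1$ for $i\in Y$ are independent and stochastically dominated by half-normal variables. So $\sum_{i\in Y}(y^i)^2\le C\sigma_t^2(|Y|+L)$. Every other removed particle has $|a_{t+1}^i|\le2\sigma_t$, which gives (b).

Each estimate fails with probability at most $n^{-10}$, so both hold for all $t$.

### A.4 Proof of Lemma 2.4 and Lemma 2.5(c)

Call $t\le T$ *regular* if $\sigma_s\le L^7\sigma_{s+1}$ for all $s<t$. We prove the claims for regular $t$, and then show that $t+1$ is regular. Let $K\ge1$ be the smallest number with $\nu_s(x)\le Kx^2$ for all $s\le t$ and $\sigma_s\le x\le5L$.

**Step 1: Conservation in terms of $K$.** Split the steps $r+1,\dots,t$ into $O(L)$ blocks $(r',t']$ on which $V\le U-u_s<2V$, where $V$ is a power of two. Note that $\sigma_s^2\le4(U-u_s)$ for all $s\le t$.

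In one block, at most $9NV$ particles are removed. At most $NKL^2V$ survivors end below $L\sqrt V$.

Regularity gives $u_{t'}-u_{r'}\le9L^{14}V$. Restart $y$ at $r'$. By (H1),
$$|a^i-y^i|\le9L^{14}\kappa(V+N^{-1/2})\le\sqrt V$$
up to the removal of $i$ or the end of the block. By (7), the survivors ending above $L\sqrt V$ contribute less than any inverse power of $n$.

Apply (8), and use (7) to replace $y$ by $a$. The block contributes at most
$$CV^{-k/2}\Big(L^2\sqrt{K/N}+L^{16}\kappa K(V+N^{-1/2})\Big)\tag{9}$$
to the error in (1). This also holds for translated kernels.

**Step 2: Bounding $K$.** Let $s\le t$ and $\sigma_s\le x\le4$. Take $h_V(a)=\psi_V(a+x)$ and $U=u_s+x^2$. Then $\langle h\rangle_s(U)\ge c\nu_s(x)/x^2$. Also $\langle h\rangle_0(U)\le C$, and
$$\sum_{j=1}^s|[h]_j(U)|\le C\sum_{j=1}^s\frac{\sigma_j^2}{U-u_j}\le CL.$$
Summing (9) with $k=1$ gives
$$\nu_s(x)/x^2\le CL+CL^2\sqrt K+K/2.$$

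For $4<x\le5L$, no survivor has moved by more than $L$, so $\nu_s(x)\le\nu_0(6L)\le CL^2$. Together these bounds give $K\le CL^4$. Substituting into (9) and summing over blocks proves (1) at time $t$.

**Step 3: Propagating regularity.** Let $t<T$. If $\sigma_t<L\delta$, then $\sigma_t\le L^7N^{-1/2}\le L^7\sigma_{t+1}$, and we are done.

Otherwise it suffices to prove Lemma 2.5(c) at time $t$. For $t=0$, it follows from Lemma 2.5(a) and $\nu_0(1)\ge c_1$. In particular, $\sigma_1^2\ge b_1\ge c$.

For $t\ge1$, apply (1) to $\psi$ with $r=0$ and $U=u_t+\sigma_t^2/4$. Since $\psi$ is odd and $c\le U-u_1\le20$,
$$\langle\psi\rangle_t(U)\ge|[\psi]_1(U)|-2\delta/\sigma_t-C/L\ge cb_1-C/L\ge c.$$
The inequality $\psi_V\le CV^{-1/2}\phi_{2V}$ now gives $\langle\phi\rangle_t(u_t+\sigma_t^2/2)\ge c\sigma_t$. Lemma 2.5(a) yields $b_{t+1}\ge c\sigma_t^2$, with a constant independent of $t$. ∎

## Appendix B Proofs of Theorems 2.1 and 2.2

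We call the two settings case R (random start) and case Z (zero start). Estimates below hold with high probability, and hidden powers of $L$ do not depend on $C_0$. Put $J=\sqrt{d/n}$.

### B.1 An Auxiliary Process

Let $a_0^i=\sqrt{nd}\,\langle w,x_i\rangle/\eta$, where $w=w_0$ in case R and $w=w_1$ in case Z. Define $S_t$ and $A_t$ as in Section 2.2, and update every coordinate by
$$a_{t+1}^i=a_t^i+J\langle x_i,D_t\rangle,\qquad D_t=\sum_{j\in S_t}x_j.$$
This is the batch perceptron, modified so that an example is added at most once.

In this appendix, $\sigma_t^2$, $u_t$, $v_t$ and $\nu_t$ are normalized by $n$ instead of $N$. Restarting at a time $t_0$ and dividing positions by $\sigma_{t_0}$ recovers the normalization of Section 2.2, with $N=|S_{t_0}|$.

Let $e\in\mathbb R^d$ be the direction of the last $d$ coordinates of $w$. Let $\mathcal F_0$ reveal $w$ and all the $\langle z_i,e\rangle$. Let $Z$ be the matrix whose rows $\bar z_i$ are the projections of the $z_i$ onto $e^\perp$. Given $\mathcal F_0$, it has the law of $Q_0\mathbf G/\sqrt d$, where $\mathbf G$ is a standard Gaussian matrix. Here $Q_0=I$ in case R and $Q_0=I-\mathbf1\mathbf1^\top/n$ in case Z.

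In case Z, we can write $\langle z_i,e\rangle=\chi/\sqrt n+(g^i-\bar g)/\sqrt d$, where $g$ is standard Gaussian with average $\bar g$ and $d\chi^2\sim\chi^2_d$. Consequently
$$a_0^i=\tfrac12(J+o_i+g^i)+\widetilde O(n^{-1/2}),\qquad o_i=J\xi_i\sum_j\xi_j.\tag{10}$$
Assumption 1.1 gives $0\le o_i\le4$ and $\frac1n\sum_io_i\le1/J$.

In both cases, standard Gaussian bounds give
$$\|Z\|\le2,\qquad|\langle x_i,x_j\rangle-\langle\bar z_i,\bar z_j\rangle|\le CL/d.\tag{11}$$

**Gaussian conditioning.** Put $\Delta_t=Z^\top\mathbf1_{S_t}$, and let $e_0,e_1,\dots$ be the Gram–Schmidt basis of these vectors. Let $Q_t$ project onto the part of the range of $Q_0$ orthogonal to $\mathbf1_{S_0},\dots,\mathbf1_{S_{t-1}}$. Put $q_t=Q_t\mathbf1_{S_t}$.

Let $\mathcal F_t$ additionally reveal $\Delta_s$ and $Ze_s$ for $s<t$. Given $\mathcal F_t$, the restriction of $Z$ to $\{e_s:s<t\}^\perp$ has the law of $Q_t\mathbf G/\sqrt d$. This follows by induction, because $Q_{t+1}\mathbf G$ is independent of $\mathbf G^\top q_t$, which determines $e_t$. The same splitting gives
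$$\langle\Delta_t,e_t\rangle=\chi_t\|q_t\|,\qquad Ze_t=\chi_t\frac{q_t}{\|q_t\|}+\frac{Q_{t+1}g_t}{\sqrt d}.\tag{12}$$
Here $d\chi_t^2\sim\chi^2_{d-1-t}$, and $g_t\sim\mathcal N(0,I_n)$ is independent of $\mathcal F_t$ and $\chi_t$. Its components in the kernel of $Q_{t+1}$ come from extra randomness, which we include in $\mathcal F_{t+1}$.

We have $|\chi_t-1|\le C(\sqrt{L/d}+t/d)$. For $i\in A_t$, (12) reads
$$\sqrt d\,\langle\bar z_i,e_t\rangle=g_t^i+\theta_t.\tag{13}$$
In case R, $\theta_t=0$ and $\|q_t\|^2=|S_t|$.

In case Z, $q_t=\mathbf1_{S_t}-\frac{|S_t|}{|A_{t-1}|}\mathbf1_{A_{t-1}}$, and $Q_{t+1}$ acts on $A_t$ by subtracting the average. So while $u_{t+1}\le1/4$, we have $\|q_t\|^2=|S_t|(1-O(\sigma_t^2))$ and $|\theta_t|\le C\sqrt L\,\sigma_t$.

**Leaving examples out.** Let $y$ be a vector determined by $(|S_s|,\Delta_s)_{s<t}$ through one of polynomially many fixed rules. Suppose $i$ and $i'$ both lie in $A_{t-1}$, or both lie in the same $S_s$ with $s<t$. Then
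$$|\langle\bar z_i-\bar z_{i'},y\rangle|\le C\sqrt{L/d}\,\|y\|.\tag{14}$$

To prove this, prescribe a common removal time for $i$ and $i'$, possibly never, and run the process with that override. The resulting $y$ depends on $Z$ only through $\bar z_i+\bar z_{i'}$ and the other rows. These are independent of $\bar z_i-\bar z_{i'}\sim\mathcal N(0,2I/d)$. The correct prescription reproduces the true $y$, so a union bound gives (14).

For $i\in A_{t-1}$, we also have
$$|\langle\bar z_i,y\rangle|\le C\sqrt{L/d}\,\|y\|,\tag{15}$$
provided $u_t\le1/4$ in case Z. In case R, this follows by leaving out $i$ alone. In case Z, average (14) over $i'\in A_{t-1}$. The average of those rows has norm at most $C/\sqrt n\le C\sqrt{L/d}$.

**Lemma B.1 (Drift).** Let $r<t$ and $i\in A_{t-1}$, with $u_t\le1/4$ in case Z. Then
$$\Big|a_t^i-a_r^i-\sum_{s=r}^{t-1}\sigma_sg_s^i\Big|\le\widetilde O(J^{-1})\Big(u_t-u_r+\frac tn\Big).$$

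*Proof.* All sums over $s$ run from $r$ to $t-1$. Let $m=n(u_t-u_r)$ and $y=\sum_s(\Delta_s-\sqrt{|S_s|}\,e_s)$. By (12) and (13),
$$\sqrt d\,y=\sqrt d\sum_s\big(\chi_s\|q_s\|-\sqrt{|S_s|}\big)e_s+\sum_s\sum_{j\in S_s}\sum_{k<s}(g_k^j+\theta_k)e_k.$$
The estimates on $\chi_s$ and $q_s$ bound the norm of the first sum by $\widetilde O(m+t)$. The terms in $\theta_k$ have norm at most $m(\sum_{k<t}\theta_k^2)^{1/2}=\widetilde O(m)$.

For a fixed assignment of $m$ examples to removal times, the terms in $g_k^j$ form a vector of at most $t$ independent centered Gaussian coordinates. Each has variance at most $m$. There are at most $n^{2m}$ assignments. So this vector has norm at most $\sqrt m(\sqrt t+C\sqrt{mL})$, for all assignments at once.

Thus $\sqrt d\,\|y\|=\widetilde O(m+t)$. By (11) and (13), the quantity in the lemma is at most
$$J|\langle\bar z_i,y\rangle|+\sum_s\sigma_s|\theta_s|+CJmL/d.$$
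Now use (15) and $Jn/d=1/J$. The middle term occurs only in case Z, where $J\asymp\sqrt L$. ∎

### B.2 Reaching the Initial Condition

**Case R.** Take $t_0=0$. Given $w_0$, the initial logits are independent Gaussians. Their standard deviation is $(1+o(1))\|w_0\|/\sqrt d$, and their means are of smaller order. Hence $N=(1/2+o(1))n$. The upper bound on $\|w_0\|$ gives $\max_i|a_0^i|=o(1)$, so (H2)(i) holds. Lemma B.1 gives (H1) when $C_0$ is large enough.

**Case Z.** Put $\epsilon=n^{-\beta/2}$. We show that after a few steps the density near zero is comparable to the size of the kicks. Consider the following property of a number $\mu_t$:
$$\nu_t(\sigma_t)\ge\tfrac12\mu_t\sigma_t,\qquad\nu_t(x)\le2\mu_tx^2/\sigma_t\quad\text{for }\sigma_t\le x\le L^2\sigma_t.\tag{16}$$

The main terms in (10) have average density $\frac2n\sum_i\phi_1(2a-J-o_i)$. Let $\mu_0$ be its value at zero. The bounds on $o_i$ and Jensen's inequality give $\mu_0\asymp\epsilon$. Chernoff's bound gives $\sigma_0^2\asymp\epsilon/J$, and $\nu_0(x)=(1+o(1))\mu_0x$ for $\sigma_0\le x\le1/L$. So (16) holds at $t=0$.

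Suppose that (16) holds at a time $t\le L$, with $\mu_t=\widetilde\Theta(\epsilon)$ and $\Gamma\mu_t<\sigma_t\le\sigma_0$. Here $\Gamma$ is a large constant. Define
$$P(a)=\frac1n\sum_{i\in A_t}\phi_{\sigma_t^2}(a-a_t^i),\qquad\mu_{t+1}=P(0).$$
By (16), with constants independent of $\Gamma$,
$$\mu_{t+1}\asymp\mu_t,\qquad\int_{-\infty}^0P\asymp\mu_t\sigma_t,\qquad\sup_{|a|\le2\sigma_t}|P'(a)|\le C\mu_t/\sigma_t.$$
Also, $\int_{-\infty}^xP\le C\mu_tx^2/\sigma_t$ for $\sigma_t\le x\le L^2\sigma_t/2$.

By Lemma B.1, the drift in this step is $\widetilde O(\sigma_t^2)$. This is $o(\sqrt{\mu_t\sigma_t})$, because $\sigma_t\le\sqrt\epsilon$. The counts that we need have expectation at least $\widetilde\Omega(n\epsilon^2)$, which grows polynomially in $n$. Chernoff's bound, over a grid of interval endpoints, therefore gives $\sigma_{t+1}^2\asymp\mu_t\sigma_t$ and
$$\nu_{t+1}(x)=(1+o(1))\mu_{t+1}x+O(\mu_tx^2/\sigma_t)\qquad(\sigma_{t+1}\le x\le L^2\sigma_t/4).$$
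Since $\sigma_{t+1}/\sigma_t\le C\Gamma^{-1/2}$, property (16) holds at $t+1$ when $\Gamma$ is large. The geometric decrease of $\sigma_t$ also keeps $u_t=o(1)$, as Lemma B.1 requires.

The ratio satisfies $\sigma_{t+1}/\mu_{t+1}\asymp\sqrt{\sigma_t/\mu_t}$. So the first time $t_0$ with $\sigma_{t_0}\le\Gamma\mu_{t_0}$ is $O(\log\log n)$, and $\mu_t=\widetilde\Theta(\epsilon)$ holds until then. At that time,
$$c\sqrt\Gamma\le\sigma_{t_0}/\mu_{t_0}\le\Gamma,\qquad N=n\sigma_{t_0}^2=\widetilde\Theta(n^{1-\beta}).$$

After rescaling, (16) becomes (H2)(ii) with $c_1=1/(2\Gamma)$, provided $\Gamma$ is large. Lemma B.1 gives (H1), since rescaling multiplies the drift coefficient by $\sigma_{t_0}=\widetilde O(\epsilon)$.

**Both cases.** We may now apply Proposition 2.3 conditionally on $\mathcal F_{t_0}$. The auxiliary process ends after $t_0+\widetilde\Theta(\sqrt N)$ steps.

Part (a) of the proposition gives $v_s/\sigma_s\le CL^8\sigma_{t_0}$ for $s\ge t_0$. For $s<t_0$, we have $v_s\le C\sigma_s^2$. Hence
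$$\max_s\frac{v_s}{\sigma_s}=\widetilde O(1)\ \text{ in case R},\qquad\max_s\frac{v_s}{\sigma_s}=\widetilde O(\sqrt\epsilon)\ \text{ in case Z}.\tag{17}$$

### B.3 Repaired Examples Stay Repaired

Let $i\in S_s$ and $t>s$. Apply (14) to $y=\Delta_s+\dots+\Delta_{t-1}$, whose norm is at most $2\sqrt{nv_s}$. Averaging over $i'\in S_s$ and using (11) gives
$$a_t^i-a_s^i=\frac J{|S_s|}\langle D_s,D_s+\dots+D_{t-1}\rangle+\widetilde O(\sqrt{v_s}).$$

By (12), $J\|D_s\|^2/|S_s|\ge(1-o(1))J$. At most $nv_s$ examples $j$ are removed later. For each of them, Lemma B.1 gives
$$J\langle D_s,x_j\rangle=a_{s+1}^j-a_s^j=\widetilde O(\sigma_s),$$
where we used $s=\widetilde O(\sqrt n)$. Since $\sqrt{v_s}\le v_s/\sigma_s$, we conclude that
$$a_t^i\ge a_s^i+(1-o(1))J-\widetilde O(v_s/\sigma_s).$$
By (17), the last term is $o(J)$ in both cases, once $C_0$ is large.

It remains to bound $a_s^i$ from below.

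- For $s\ge1$, $a_s^i\ge-\widetilde O(\sigma_{s-1})=-o(J)$.
- In case R, $a_0^i\ge-1$.
- In case Z, $\min_ig^i\ge-\sqrt{2L}$ and $J^2\ge L/4$. So (10) gives $a_0^i\ge-0.92J$.

Thus $a_t^i\ge J/20$. It follows that $S_t=\{i:a_t^i\le0\}$ at every step, so the auxiliary process is exactly the batch perceptron.

### B.4 Returning to Gradient Descent

By (12), given $\mathcal F_t$ and $\chi_t$, each $a_{t+1}^i$ with $i\in A_t$ is Gaussian with variance at least $c/n$. A union bound and Section B.3 give $|a_t^i|\ge n^{-4}$ for all $i$ and all $t\ge1$, up to the end of the process. In case Z the same holds at $t=0$. In case R, the lower bound on $\|w_0\|$ makes every initial logit at least $20\log d$ in absolute value.

In the same units, GD updates its margins by
$$\hat a_{t+1}^i=\hat a_t^i+J\sum_j\frac{\langle x_i,x_j\rangle}{1+\exp(\eta\hat a_t^j/\sqrt{nd})},\qquad\hat a_0=a_0.$$
Suppose $\|\hat a_t-a_t\|_\infty\le n^{-4}/2$ at a time when all $|a_t^i|\ge n^{-4}$. Then every logit has the sign of $a_t^i$, and its magnitude is at least
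$$\frac{\eta}{2d^5}\ge\frac{\eta^{1/6}}2\ge\frac d2.$$
So the gradient weights are within $d^{-20}$ of $\mathbf1_{S_t}$. This also holds at $t=0$ in case R.

Each step therefore increases $\|\hat a-a\|_\infty$ by at most $2Jnd^{-20}\le2d^{-19}$. By induction, GD makes exactly the mistakes $S_t$ at every step.

Before the process ends, some example is misclassified, so $F\ge(\log2)/n>1/(8\eta)$. When it ends, $F\le\exp(-\eta^{1/6}/2)\le1/(8\eta)$.

In case R, this gives $\tau=T=\widetilde\Theta(\sqrt n)$ and $\mathrm{err}_t=|S_t|/n$. The error bounds in Theorem 2.1 follow from Proposition 2.3.

In case Z, it gives $\tau=1+t_0+T=\widetilde\Theta(n^{(1-\beta)/2})$, which proves Theorem 2.2. ∎
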